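\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amssymb,amsmath}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\DIS}{\mathrm{DIS}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Naive Bayes with Correlations of Known Sign:\\
A Limit Copula and a One-Nat Law under the Uniform Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Naive Bayes is the best rule on average when the distribution of each variable is given and all dependence tables on a grid of $N$ quantiles per variable are equally likely. Positive and negative correlations cancel in that average. We keep the uniform prior, but suppose that the interaction of each pair of variables has a known sign. For any fixed number of variables, we prove that the random table then converges in $L^1$, as $N\to\infty$, to one deterministic, nonconstant copula density. For two positively dependent variables, the limit copula is the unique solution with $C>uv$ of $(C-uv)\,\partial_u\partial_v\log\partial_u\partial_vC=1$. Correcting Naive Bayes by this density gives a rule without free parameters whose mean square error tends to zero. For two classes with strictly increasing likelihood ratios, the error of Naive Bayes does not tend to zero. Its defect is nevertheless bounded independently of the number of variables: under the uniform prior with any scale-free restriction on the interactions, the symmetrized Kullback--Leibler divergence from independence tends in probability to exactly one nat as the number of cells grows.
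\end{abstract}
\maketitle

\section{Introduction}

Naive Bayes combines several variables, or several classifiers, as if they were independent within each class. It works well in diagnosis, text analysis and chemistry, where this assumption is false. The papers \cite{DP,Zhang,Kun} give conditions under which dependence does not change its decisions. Kupervasser \cite{Kup} gave an explanation that covers the estimated probabilities too. Cut each variable into $N$ intervals of equal probability, describe the dependence by a table $J$ with uniform margins, and let all tables be equally likely. Then the mean of $J$ is $1$, and Naive Bayes has the least mean square error.

Simple examples show what this leaves open. Take two tests for one disease, or two classifiers trained on similar data. We rarely know the strength or the form of their dependence, but we often expect it to be positive. The argument of \cite{Kup} permutes the rows and columns of $J$, and this destroys the sign. What is the best rule when the sign is known, and how much does Naive Bayes lose?

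We answer both questions for the same uniform prior. First, for a fixed number of variables and a fine grid, the signs determine the whole dependence: almost all tables with the given signs are close to one function $J^*\ne1$. The rule built from $J^*$ is therefore asymptotically exact, which is more than being best on average. Second, the distance from independence does not grow with the number of variables. For a large table it is one nat, whatever signs are prescribed. Thus the optimality of Naive Bayes depends on the cancellation of signs, while a bound on its loss survives without it.

Positive dependence here means total positivity of order two \cite{KR,LUZ}. Priors restricted by such inequalities are used in the analysis of contingency tables \cite{BSF}. Without a sign restriction, the entries of a uniform doubly stochastic matrix are asymptotically exponential \cite{CDS}, so the table has no limit in $L^1$. Tables with general margins are studied in \cite{Bar,LM}. To our knowledge, the limit under a sign restriction has not been determined before.

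Several methods are borrowed. For two variables we compare with independent exponential variables, as Barvinok and Hartigan \cite{BH} do, but we apply the comparison to log odds ratios instead of entries. For more variables we follow the variational approach to limit shapes \cite{CKP}. The closest instance is the work of Narayanan and Sheffield on random hives \cite{NS}, which also concerns inequalities on second differences. Deriving concentration from the Pr\'ekopa--Leindler inequality is an idea of Maurey \cite{Mau}. The one-nat law is an analogue of equipartition in statistical mechanics.

Section II states the problem and the results, and Section III fixes notation. Section IV writes the uniform distribution in logarithmic coordinates. Sections V and VI find the limit for two variables. Section VII gives the optimal rule, and Section VIII proves the one-nat law. Section IX treats more than two variables. Section X concludes.

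\section{Statement of the problem}

The class $A$ takes finitely many values $a$, with known probabilities $\theta_a>0$. In class $a$, the real variable $X_j$ has a known density $h_{aj}$ and distribution function $H_{aj}$. Here $j=1,\dots,K$ and $K\ge2$. Put
\[
h_a(x)=\prod_jh_{aj}(x_j),\qquad H_a(x)=(H_{a1}(x_1),\dots,H_{aK}(x_K)).
\]
A \emph{copula density} is a probability density on $[0,1]^K$ with uniform marginals. A \emph{table} is a positive array $J$ on $[N]^K=\{1,\dots,N\}^K$, $N\ge2$, with average $1$ on every slice obtained by fixing one index. We identify it with a piecewise constant copula density. The density of $X$ in class $a$ is $h_a(x)J_a(H_a(x))$, where the table $J_a$ is unknown.

Each copula density $G$ gives an estimate of $P(A=a\mid x)$:
\begin{equation}\label{rule}
\Gamma^G_a(x)=\frac{\theta_ah_a(x)G(H_a(x))}{\sum_{a'}\theta_{a'}h_{a'}(x)G(H_{a'}(x))}.
\end{equation}
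If the denominator vanishes, we take any probability vector. Naive Bayes is $\Gamma^1$. As in \cite{Kup}, we judge a rule by its mean distance
\[
\DIS(\Gamma)=E\sum_a\big[\Gamma_a(X)-P(A=a\mid X)\big]^2 .
\]
The conditional probability is that of the actual tables, and $E$ averages over the tables and $X$.

Fix a sign $s_{jk}=\pm1$ for each pair $j<k$. For an array $\psi$ and a unit square of the grid, put
\[
\Delta_{jk}\psi(i)=s_{jk}\big[\psi(i+e_j+e_k)-\psi(i+e_j)-\psi(i+e_k)+\psi(i)\big].
\]
For $\psi=\log J$, the bracket is a local log odds ratio of two variables given the others. A table is \emph{admissible} if all $\Delta_{jk}\log J\ge0$. When all signs are $+$, this is total positivity. ``Uniform'' always refers to Lebesgue measure on the polytope of tables.

For a copula density $G$ we write
\[
S(G)=\KL(G\|1)+\KL(1\|G)=\int(G-1)\log G .
\]
For $K=2$, let $C_G$ be its distribution function and $Q_G(u,v)=C_G(u,v)-uv$. Logarithms are natural. The letters $c,c'$ denote positive constants that may change from line to line.

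\begin{theorem}\label{two}
Let $K=2$ and $s_{12}=+1$, and let $J$ be a uniform admissible table.

(a) Up to null sets, there is exactly one copula density $J^*$ such that $Q=Q_{J^*}$ is positive on $(0,1)^2$ and
\begin{equation}\label{pde}
J^*(u,v)=f(u)g(v)\exp\int_{1/2}^u\!\int_{1/2}^v\frac{dv'\,du'}{Q(u',v')}
\end{equation}
for some positive measurable $f,g$. It satisfies $S(J^*)=1$.

(b) $E\|J-J^*\|_1\to0$ as $N\to\infty$.

(c) For $N\ge3$ there is exactly one admissible table $J^N$ with
\begin{equation}\label{disc}
N^2\,Q_{J^N}(i/N,j/N)\,\Delta_{12}\log J^N(i,j)=1\qquad(1\le i,j<N),
\end{equation}
and $E\,\KL(J^N\|J)\le c/N$ for an absolute constant $c$.
\end{theorem}

Equation (\ref{pde}) is the precise meaning of the equation in the abstract. It says that the local dependence function $\partial_u\partial_v\log J^*$ of \cite{HW} is the reciprocal of $C-uv$. The dependence is substantial: a Gaussian copula with positive correlation has $S=1$ at correlation $1/\sqrt2$. The case $s_{12}=-1$ follows by reflecting one variable.

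\begin{theorem}\label{many}
Fix $K\ge3$ and any signs $s_{jk}$, and let $J$ be a uniform admissible table. There is a copula density $J^*$, depending only on $K$ and the signs, such that $E\|J-J^*\|_1\to0$ as $N\to\infty$. If $U$ has density $J^*$, then $\sum_{j<k}s_{jk}\mathrm{Cov}(U_j,U_k)>0$.
\end{theorem}

Section IX characterizes this $J^*$ by a variational problem.

\begin{theorem}\label{opt}
Fix $K\ge2$, the signs, the $\theta_a$ and the $h_{aj}$. Let each $J_a$ be a uniform admissible table, and let $N\to\infty$.

(a) $\DIS(\Gamma^{J^*})\to0$. For $K=2$ and $s_{12}=+1$, also $\DIS(\Gamma^{J^N})\le c/N$.

(b) Suppose that all signs are $+$ and that there are two classes, $0$ and $1$. Suppose that for each $j$ the densities $h_{0j},h_{1j}$ are positive on a common interval and vanish outside it, and that $h_{1j}/h_{0j}$ is strictly increasing there. Then $\DIS(\Gamma^1)$ has a strictly positive limit.
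\end{theorem}

The monotonicity in (b) says that each classifier output $P(A=1\mid x_j)$ increases with $x_j$.

The last result allows much more general information. A measurable set of tables of positive volume is \emph{scale-free} if it is preserved when all local log odds ratios are multiplied by a common positive number. Any list of signs for individual log odds ratios defines such a set, provided the volume is positive.

\begin{theorem}\label{nat}
There are absolute constants $c,n_0$ with the following property. Let $K,N\ge2$ and $n=N^K\ge n_0$. Put $m=K(N-1)+1$ and $\epsilon=c\sqrt{m/n}\,\log n$.

(a) If $J$ is uniform on a scale-free set, then $P(|S(J)-1|>\epsilon)\le1/n$.

(b) Let each $J_a$ be uniform on a scale-free set. Then the mean logarithmic loss of Naive Bayes exceeds that of the actual conditional probability by at most $1+2\epsilon$. If its misclassification probability under independence is $e_0\in(0,1)$, its actual mean misclassification probability is at most $2/\log(1/e_0)$.
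\end{theorem}

Since $m/n\le(\log_2n)/\sqrt n$, we have $\epsilon\to0$ whether $N$ or $K$ grows. For comparison, tables close to the diagonal have $\KL(J\|1)$ close to $(K-1)\log N$.

\section{Notation and preliminaries}

Throughout, $n=N^K$, $m=K(N-1)+1$ and $d=n-m$. The average over cells is $\av{\cdot}$. The additive arrays $b(i)=\sum_jb_j(i_j)$ form a space $\mathcal A$ of dimension $m$. They are exactly the arrays with all $\Delta_{jk}b=0$. Let $\mathcal V$ be the $d$-dimensional space of arrays modulo $\mathcal A$. Put
\[
w(u,v)=u(1-u)v(1-v),\qquad q(u)=\sum_{j<k}s_{jk}u_ju_k,\qquad \omega(t)=e^t-1-t .
\]
The function $\omega$ is nonnegative and strictly convex, and $|t|\le1+\omega(t)$.

For $\varphi\in\mathcal V$ define
\[
D(\varphi)=\min_{b\in\mathcal A}\av{\omega(\varphi+b)} .
\]
The minimizer is unique and depends smoothly on $\varphi$. The condition for a minimum is that $J_\varphi=e^{\varphi+b}$ be a table. Hence $\varphi\mapsto J_\varphi$ is a diffeomorphism of $\mathcal V$ onto the set of tables. Scale-free sets correspond to cones. Admissible tables correspond to the convex cone $\mathcal K=\{\Delta\varphi\ge0\}$, which contains the array $q(i)$ in its interior.

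The function $D$ is convex and vanishes only at $0$, so it grows at least linearly. Direct computation gives
\begin{equation}\label{der}
D(\varphi)=\KL(1\|J_\varphi),\qquad
D'(\varphi)\xi=\av{(J_\varphi-1)\xi},\qquad
D''(\varphi)[\xi,\xi]=\min_{b\in\mathcal A}\av{J_\varphi(\xi+b)^2}.
\end{equation}
Consequently
\begin{equation}\label{breg}
D'(\varphi)\varphi=S(J_\varphi),\qquad
D(\tilde\varphi)-D(\varphi)-D'(\varphi)(\tilde\varphi-\varphi)=\KL(J_\varphi\|J_{\tilde\varphi}).
\end{equation}

We use three classical facts.

(i) \emph{Hoeffding's identity} \cite{Leh}. Let $Q(u,v)=P(U\le u,V\le v)-P(U\le u)P(V\le v)$ be nonnegative. If $g_1,g_2$ are nonnegative, integrable and monotone in the same direction, then $Eg_1(U)g_2(V)\ge Eg_1(U)\,Eg_2(V)$. For continuous marginals the difference is $\iint Q\,dg_1\,dg_2$.

(ii) \emph{The FKG inequality} \cite{KR}. Under a totally positive density, $EF_1F_2\ge EF_1\,EF_2$ for bounded functions $F_1,F_2$ that are nondecreasing in each variable.

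(iii) \emph{The Pr\'ekopa--Leindler inequality} \cite{Gar}. If nonnegative measurable functions on a Euclidean space satisfy $F(\frac{x+y}2)^2\ge F_1(x)F_2(y)$ for all $x,y$, then $(\int F)^2\ge\int F_1\int F_2$. In particular, the volumes of parallel sections of a convex set are log-concave.

\section{Generic form of the uniform distribution}

\subsection*{Lemma 1}
\emph{In the coordinate $\varphi\in\mathcal V$, the uniform measure on tables has density proportional to}
\[
e^{-nD(\varphi)+\rho(\varphi)},\qquad\text{where }0\le\rho\le mD .
\]

Proof: Let the rows of the matrices $R$ and $R_\perp$ be orthonormal bases of $\mathcal A$ and of its orthogonal complement. Write a positive array as $J=\exp(R^Tb+R_\perp^T\varphi)$. The map $(b,\varphi)\mapsto(RJ,R_\perp J)$ has Jacobian $\prod_iJ_i$. The map $(b,\varphi)\mapsto(RJ,\varphi)$ has Jacobian $\det\Sigma$, where $\Sigma=R\,\mathrm{diag}(J)R^T$. Tables form the fibre $RJ=R1$. On this fibre the map $\varphi\mapsto R_\perp J$ therefore has Jacobian
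\[
\frac{\prod_iJ_i}{\det\Sigma}=e^{-nD+\rho},\qquad\rho=-\log\det\Sigma .
\]

The space $\mathcal A$ is invariant under a transitive group of permutations of the cells. So every column of $R$ has squared length $m/n$. Thus $\mathrm{tr}\,\Sigma=m$, which gives $\det\Sigma\le1$.

By the Cauchy--Binet formula, $\det\Sigma=\sum_I\pi_I\prod_{i\in I}J_i$, where $I$ runs over sets of $m$ cells and $\pi_I=(\det R_I)^2$. Evaluating this identity and its first derivatives at $J=1$ gives $\sum_I\pi_I=1$ and $\sum_{I\ni i}\pi_I=m/n$. Jensen's inequality now gives $\log\det\Sigma\ge\frac mn\sum_i\log J_i=-mD$. \hfill$\square$

\section{Restrictions on the function $Q$}

In this section and the next, $K=2$ and $s_{12}=+1$. Every copula has $Q\le1/4$. We need a lower bound as well, to control $1/Q$ near the boundary.

\subsection*{Lemma 2}
\emph{Let $(U,V)$ have uniform marginals and a positive density $G$, either on $(0,1)^2$ or on the grid $\{1/N,\dots,1\}^2$. Suppose that for $u<u'$ and $v<v'$,}
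\[
L(u,v,u',v'):=\log\frac{G(u,v)G(u',v')}{G(u,v')G(u',v)}\ge4(u'-u)(v'-v).
\]
\emph{Then $Q\ge w/5$ on the square or on the grid, respectively.}

Proof: Let $(U',V')$ be an independent copy. The number $Q(u,v)$ is the determinant of the $2\times2$ matrix of quadrant probabilities at $(u,v)$. Hence
\[
Q(u,v)=E\Big[\mathbf 1\{U\le u<U',\ V\le v<V'\}\big(1-e^{-L(U,V,U',V')}\big)\Big]\ge0 .
\]
Put $k_u(U,U')=(U'-U)\mathbf 1\{U\le u<U'\}$. Since $1-e^{-4t}\ge\frac45t$ on $[0,1]$,
\[
Q(u,v)\ge\tfrac45E\big[k_u(U,U')k_v(V,V')\big].
\]
The function $k_u$ is nonincreasing in its first argument and nondecreasing in its second. Apply (i) first to $(U,V)$ and then to $(U',V')$. The last expectation is at least $Ek_u\,Ek_v$. In both settings $Ek_u=u(1-u)/2$. \hfill$\square$

\section{The limit of $J$ for two variables}

The numbers $\gamma_{ij}=\Delta_{12}\varphi(i,j)$, $1\le i,j<N$, are linear coordinates on $\mathcal V$. Indeed, $\varphi=\sum\gamma_{ij}\chi_{ij}$, where $\chi_{ij}$ is the indicator of $[i]\times[j]$. The cone $\mathcal K$ is the orthant $\gamma\ge0$.

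Modulo $\mathcal A$ and up to sign, $\chi_{ij}$ equals the indicator of any of the four quadrants at $(i,j)$. Put $\hat\imath=\min(i,N-i)$ and $\hat\jmath=\min(j,N-j)$. Then (\ref{der}) gives, everywhere on $\mathcal V$,
\begin{equation}\label{part}
\frac{\partial D}{\partial\gamma_{ij}}=Q_{J_\gamma}(i/N,j/N),\qquad
0\le\frac{\partial^2D}{\partial\gamma_{ij}^2}\le\frac{\min(\hat\imath,\hat\jmath)}N .
\end{equation}

The function $N^2D(\gamma)-\sum\log\gamma_{ij}$ is strictly convex on the open orthant, and tends to infinity at its boundary and at infinity. Let $\gamma^N$ be its minimizer, and $J^N=J_{\gamma^N}$. By (\ref{part}), the equation for a critical point is (\ref{disc}). This proves the existence and uniqueness in Theorem \ref{two}(c), and shows that $J^N$ can be computed by convex minimization.

Since $Q\le1/4$, equation (\ref{disc}) gives $\gamma^N_{ij}\ge4/N^2$. Lemma 2 then gives
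\begin{equation}\label{apriori}
Q_{J^N}\ge w/5\ \text{ on the grid},\qquad\gamma^N_{ij}\le\frac{20}{\hat\imath\hat\jmath}.
\end{equation}

\subsection*{Lemma 3}
\emph{For $N\ge3$, a uniform admissible table satisfies $E\,\KL(J^N\|J)\le c/N$.}

Proof: Put $B(\gamma)=\KL(J^N\|J_\gamma)$ and $T(\gamma)=\sum\gamma_{ij}/\gamma^N_{ij}$. By (\ref{disc}) and (\ref{breg}),
\begin{equation}\label{split}
D(\gamma)=B(\gamma)+T(\gamma)/N^2-\KL(J^N\|1).
\end{equation}
Let $\nu$ be the law of independent exponential variables $\gamma_{ij}$ with means $\gamma^N_{ij}$. Its density is proportional to $e^{-T}$. By Lemma 1 and (\ref{split}), the uniform admissible table has density $e^{-N^2B+\rho}/Z$ with respect to $\nu$, where $Z$ is a normalizing constant.

Replace the coordinates of $\gamma^N$ by these random variables one at a time, and use Taylor's formula. The first-order terms have mean zero. So (\ref{part}) and (\ref{apriori}) give
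\[
E_\nu B=E_\nu D-D(\gamma^N)
\le\frac12\sum_{ij}(\gamma^N_{ij})^2\,\frac{\min(\hat\imath,\hat\jmath)}N
\le\frac{200}N\sum_{ij}(\hat\imath\hat\jmath)^{-3/2}\le\frac cN .
\]
Since $\rho\ge0$, Jensen's inequality gives $Z\ge e^{-cN}$.

Next, $\rho\le2ND\le2NB+2T/N$ by (\ref{split}). Also $E_\nu e^{2T/N}=(1-2/N)^{-(N-1)^2}\le e^{cN}$. Therefore
\[
P(B>t)\le\exp\big[c'N-(N^2-2N)t\big].
\]
Integrating the smaller of this bound and $1$ over $t>0$ proves the lemma. \hfill$\square$

\subsection*{Lemma 4}
\emph{Every subsequence of $(J^N)$ has a further subsequence that converges in $L^1$ to a solution of (\ref{pde}) with $Q>0$.}

Proof: Copulas are uniformly Lipschitz. So we may assume that $C_{J^N}$ converges uniformly to a copula $C$. By (\ref{apriori}), $Q=C-uv\ge w/5$. Let $\phi$ be the double integral in (\ref{pde}).

Write $J^N=f_N(u)g_N(v)e^{\phi_N(u,v)}$, where $\phi_N$ vanishes on the row and the column through $(1/2,1/2)$. By (\ref{disc}), $\phi_N$ is a Riemann sum of $1/Q_{J^N}$. Thus $\phi_N\to\phi$ uniformly on compact subsets of $(0,1)^2$.

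Let $I=[1/8,7/8]$, and normalize by $\int_Ig_N=1$. The marginal condition
\begin{equation}\label{row}
f_N(u)\int_0^1g_N(v)e^{\phi_N(u,v)}dv=1
\end{equation}
shows that $f_N$ is locally bounded on $(0,1)$, uniformly in $N$. Every copula gives mass at least $1/2$ to $I^2$, so $\int_If_N\ge c$. The other marginal condition now shows that $g_N$ is locally bounded too.

Pass to a subsequence along which $f_N\to f$ and $g_N\to g$ weak-$*$ on compact sets. Then $C$ has density $G=fge^\phi$. Its marginals are uniform, so $f$ and $g$ are positive and $f(u)\int ge^\phi dv=1$ almost everywhere. Thus $G$ solves (\ref{pde}).

In (\ref{row}), restrict the integral to a compact interval, let $N\to\infty$, and then enlarge the interval. This gives $\limsup f_N\le f$ almost everywhere, and the same holds for $g_N$. By bounded convergence, $(J^N-G)_+\to0$ in $L^1$ on compact sets. The mass of $J^N$ outside $[\delta,1-\delta]^2$ is at most $4\delta$. Hence $\|J^N-G\|_1=2\int(J^N-G)_+\to0$. \hfill$\square$

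\subsection*{Lemma 5}
\emph{At most one copula density with $Q>0$ solves (\ref{pde}), and a solution has $S=1$.}

Proof: Let $G=fge^\phi$ be a solution. Since $Q_G\le1/4$, Lemma 2 applies, and $Q_G\ge w/5$. With $\lambda(u)=|\log\frac u{1-u}|$, we get $|\phi|\le5\lambda(u)\lambda(v)$. By the Cauchy--Schwarz inequality, $\phi$ is integrable under every copula.

Restricting the marginal conditions to $I$ gives $\log f,\log g\le c(1+\lambda)$. Moreover $\log f=\log G-\phi-\log g$, and the negative part of $\log G$ is integrable under $G$. So $\log f$ is integrable on $(0,1)$, and likewise $\log g$.

Put $\eta_t(u)=\mathbf 1\{u>t\}-\mathbf 1\{1/2>t\}$. Then $\phi(u,v)=\iint\eta_t(u)\eta_{t'}(v)\,dt\,dt'/Q_G(t,t')$, and for fixed $u,v$ the integrand has constant sign. For any copula density $\tilde G$, Fubini's theorem gives
\begin{equation}\label{ibp}
\int(\tilde G-1)\log G=\int(\tilde G-1)\phi=\int\frac{Q_{\tilde G}}{Q_G},
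\end{equation}
with all integrals finite. Taking $\tilde G=G$ gives $S(G)=1$. If $\tilde G$ is a second solution, then (\ref{ibp}) gives
\[
0\le\int(G-\tilde G)(\log G-\log\tilde G)
=-\int\frac{(Q_G-Q_{\tilde G})^2}{Q_GQ_{\tilde G}}\le0 .
\]
Hence $G=\tilde G$. \hfill$\square$

Lemmas 4 and 5 prove part (a) of Theorem \ref{two}, and show that $J^N\to J^*$ in $L^1$. Lemma 3 completes (c). Part (b) follows by Pinsker's inequality.

\section{Optimization}

We prove Theorem \ref{opt}. For $K\ge3$ we use Theorem \ref{many}, whose proof in Section IX does not depend on this section.

Let $p_a=\theta_ah_aJ_a(H_a)$, $p=\sum_ap_a$ and $P_a=p_a/p$. Define $p^G_a$ and $p^G$ in the same way from a copula density $G$. Then
\[
\sqrt p\Big(\sqrt{P_a}-\sqrt{\Gamma^G_a}\Big)
=\Big(\sqrt{p_a}-\sqrt{p^G_a}\Big)+\Big(\sqrt{p^G}-\sqrt p\Big)\sqrt{\Gamma^G_a}.
\]
As a vector indexed by $a$, the second term is no longer than the first, by the triangle inequality. Also $|x-y|\le2|\sqrt x-\sqrt y|$ on $[0,1]$. Therefore
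\begin{equation}\label{hell}
\DIS(\Gamma^G)\le16\sum_a\theta_a\,E\big\|\sqrt{J_a}-\sqrt G\big\|_2^2 .
\end{equation}
The squared norm is at most $\|J_a-G\|_1$, and at most $\KL(G\|J_a)$. This proves (a).

Write $p^*=p^{J^*}$. Since $E\|p-p^*\|_1\to0$, part (a) gives
\[
\DIS(\Gamma^1)\to\int p^*\sum_a\big(\Gamma^1_a-\Gamma^{J^*}_a\big)^2dx .
\]
Suppose that this limit is zero under the assumptions of (b). Then (\ref{rule}) gives $J^*(H_1(x))=J^*(H_0(x))$ almost everywhere on the common support. Let $g_j=(h_{1j}/h_{0j})\circ H_{0j}^{-1}$. It is strictly increasing on $(0,1)$ and has integral $1$. For $U$ with density $J^*$ we obtain
\[
1=\int h_1J^*(H_1)\,dx=\int h_1J^*(H_0)\,dx=E\prod_jg_j(U_j).
\]
Inequality (ii) passes to the $L^1$ limit $J^*$. It extends to nonnegative increasing functions by monotone convergence. Hence the right side is at least $Eg_j(U_j)g_k(U_k)$ for each pair $j<k$, and the function $Q$ of each pair is nonnegative.

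By Theorem \ref{two} or \ref{many}, $Q$ is not identically zero for some pair. It is continuous, and $dg_j,dg_k$ charge every open interval. So (i) gives $Eg_j(U_j)g_k(U_k)>1$, a contradiction. \hfill$\square$

\section{Distance between the naive model and the actual model}

We prove Theorem \ref{nat}. Take $n_0$ so large that $d\ge n/2$ and that $\tau=5\sqrt{m/n}$ satisfies $\tau(1+\log n)\le1$.

Use polar coordinates in $\mathcal V$. A cone is a union of rays, so it suffices to prove (a) conditionally on an arbitrary ray $\{e^t\varphi:t\in\mathbb R\}$. Let $J_t=J_{e^t\varphi}$, $F(t)=D(e^t\varphi)$ and $S(t)=S(J_t)>0$. By (\ref{der}) and (\ref{breg}),
\[
F'=S,\qquad S\le S'\le S+\av{J_t\log^2J_t}.
\]
We have $J_t\le n$ and $\av{J_t(\log J_t)_+}\le S+1$. Also $x\log^2x\le1$ on $(0,1]$. Thus
\begin{equation}\label{ode}
S\le S'\le(1+\log n)(S+1).
\end{equation}

By the left inequality, $S$ increases from $0$ to $\infty$. Choose $\varphi$ on the ray so that $S(0)=1$. Then $F(0)\le1$. Moreover $S(t)\ge e^t$ for $t\ge0$, and $S(t)\le e^t$ for $t\le0$. Integration gives
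\[
F(t)\ge F(0)+e^t-1\qquad(t\in\mathbb R).
\]

By Lemma 1, the conditional density of $t$ is proportional to $\exp[d\cdot t-nF(t)+\rho]$. This expression is everywhere at most $\exp[-d\,F(0)-d\,\omega(t)]$. On $[-1/n,0]$ it is at least $\exp[-1-nF(0)]$. Since $n\le e^m$, the normalized density is at most $\exp[2m+1-d\,\omega(t)]$.

For $|t|\ge\tau$ we have $\omega(t)\ge\tau|t|/3$. Also $\tau^2d/3\ge4m$ and $\tau d\ge6$. Hence
\[
P(|t|>\tau)\le e^{2m+1}\,\frac6{\tau d}\,e^{-\tau^2d/3}\le e^{1-2m}\le\frac1n .
\]
For $|t|\le\tau$, (\ref{ode}) gives $|\log\frac{S(t)+1}2|\le\tau(1+\log n)$. This proves (a).

Always $\KL(J\|1)\le\min(S(J),\log n)$. So (a) gives $E\,\KL(J_a\|1)\le1+2\epsilon$. The divergence of the actual law of $(A,X)$ from the naive law is $\sum_a\theta_a\KL(J_a\|1)$. By the chain rule, it bounds the excess logarithmic loss of Naive Bayes.

Let $e_1$ be the actual misclassification probability of Naive Bayes. Data processing, applied to the event of an error, shows that the same divergence is at least $e_1\log(1/e_0)-\log2$. Increase $n_0$ so that $1+2\epsilon+\log2\le2$. This proves (b). \hfill$\square$

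\section{The case of more than two variables}

For $K\ge3$ the numbers $\Delta_{jk}\varphi(i)$ are linearly dependent, and the comparison in Lemma 3 is unavailable. We count volume in small boxes instead. Constants in this section may depend on $K$.

A \emph{box} is a translate of $\{0,\dots,\ell\}^K$, with $\ell\ge2$. It has $n_\ell=(\ell-1)^K$ interior points. Let $M$ assign a nonnegative number to each unit square of the box. Define $\Vol_\ell(M)$ as the volume of the set of arrays $\xi$ that are supported on the interior and satisfy $M+\Delta\xi\ge0$ on every square. It is nondecreasing in $M$, homogeneous of degree $n_\ell$, and log-concave by (iii).

A positive vector $M=(M_{jk})_{j<k}$ defines a constant assignment. For such $M$ put $v_\ell(M)=n_\ell^{-1}\log\Vol_\ell(M)$. Then
\begin{equation}\label{vb}
\log\big(\tfrac12\min M_{jk}\big)\le v_\ell(M)\le\log(4eM_{12}).
\end{equation}
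For the lower bound, allow all $\xi$ with $|\xi|\le\frac14\min M_{jk}$. For the upper bound, note that $\Delta_{12}\xi$ sums to zero over each $(1,2)$-plane of the box. Consider the values of $M_{12}+\Delta_{12}\xi$ on the squares whose top corner is interior. They are nonnegative, their sum is at most $4n_\ell M_{12}$, and they determine $\xi$ by a triangular map that preserves volume. So $\Vol_\ell(M)\le(4n_\ell M_{12})^{n_\ell}/n_\ell!$. The zero sums also give $|\xi|\le\ell^2\max M$ for every assignment $M$.

The $v_\ell$ are concave and, by (\ref{vb}), locally uniformly bounded. Fix a sequence of $\ell$ along which they converge locally uniformly to a function $\sigma$. From now on $\ell$ belongs to this sequence. The function $\sigma$ is concave and nondecreasing, obeys (\ref{vb}), and satisfies $\sigma(tM)=\sigma(M)+\log t$.

Write $\nabla^2\psi=(s_{jk}\partial_j\partial_k\psi)_{j<k}$. A \emph{test function} is a smooth function on the closed cube for which all these components are positive. Define
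\[
\Phi(\psi)=\int_{[0,1]^K}\big[\sigma(\nabla^2\psi)-\omega(\psi)\big],\qquad\Phi^*=\sup\Phi,
\]
with the supremum over test functions. Integration by parts gives
\begin{equation}\label{wb}
\int w(u_j,u_k)(\nabla^2\psi)_{jk}\le\int|\psi|\le1+\int\omega(\psi).
\end{equation}
By (\ref{vb}) and Jensen's inequality, $\Phi(\psi)\le c+\log(1+\int\omega(\psi))-\int\omega(\psi)$. So $\Phi^*$ is finite, and $\int\omega(\psi)$ is bounded along maximizing sequences. We shall prove that $J^*$ is the $L^1$ limit of $e^\psi$ along every such sequence.

The \emph{axes} are the $m$ points with at most one coordinate different from $1$. Each $\varphi\in\mathcal V$ has one representative that vanishes on the axes. We use its other values, multiplied by $N^2$, as coordinates $z_i$ on $\mathcal V$. Volumes $|\cdot|$ and integrals over $\mathcal V$ refer to these coordinates. Put
\[
Z_N=\int_{\mathcal K}e^{-dD}.
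\]

\subsection*{Lemma 6}
\emph{Let $\psi$ be a test function and $\eta>0$. For large $N$ there are sets $\mathcal G_N\subset\mathcal K$ with}
\[
n^{-1}\log|\mathcal G_N|\ge\int\sigma(\nabla^2\psi)-\eta,
\]
\emph{whose elements have representatives uniformly within $o(1)$ of $\psi(i/N)$.}

Proof: Let $y(i)=N^2\psi(i/N)$. Then $\Delta y(i)=\nabla^2\psi(i/N)+O(1/N)$, and $\Delta y\ge\beta$ for some $\beta>0$ independent of $N$. Fix $\varepsilon\in(0,1)$ and $\ell$. Take all boxes in $[N]^K$ whose lowest corner is congruent to $(1,\dots,1)$ modulo $\ell$.

Let $\mathcal G_N$ consist of the arrays $N^{-2}(y+\xi+\zeta)$ of the following kind. The array $\xi$ is supported on the interiors of the boxes, and $(1-\varepsilon)\Delta y+\Delta\xi\ge0$ in each box. The array $\zeta$ vanishes on these interiors and on the axes, and $|\zeta|\le\varepsilon\beta/4$.

A unit square that meets the interior of a box lies in that box. Hence $\mathcal G_N\subset\mathcal K$. The arrays $\xi,\zeta$ are bounded independently of $N$, which gives the uniform approximation. The volume is a product over the boxes and the remaining points. With $\vartheta=(1-1/\ell)^K$, this gives
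\[
\liminf_Nn^{-1}\log|\mathcal G_N|\ge
\vartheta\Big[\int v_\ell(\nabla^2\psi)+\log(1-\varepsilon)\Big]
+(1-\vartheta)\log\frac{\varepsilon\beta}2 .
\]
Choose $\varepsilon$ small and then $\ell$ large. \hfill$\square$

\subsection*{Lemma 7}
\emph{$\limsup_Nn^{-1}\log Z_N\le\Phi^*$.}

Proof: In this proof, $\varphi$ has density $e^{-dD}/Z_N$ on $\mathcal K$. Let $\mathcal H$ be the differential entropy of its coordinates $z$. Then $\log Z_N=\mathcal H-d\,ED$.

\emph{Step 1: the mean array.} For $0<t<1$, convexity gives $D(t\varphi)\le tD(\varphi)$. Scaling the cone then gives $Ee^{d(1-t)D}\le t^{-d}$. Apply Jensen's inequality and let $t\to1$, to get $ED\le1$.

Put $\bar\psi=E\log J_\varphi$ and $\bar M=N^2\Delta\bar\psi=E\Delta z\ge0$. Then
\[
\av{\omega(\bar\psi)}\le ED,\qquad\av{|\bar\psi|}\le E\av{|\log J_\varphi|}\le2 .
\]
Give a $(j,k)$-square with lowest corner $i$ the weight $w=w(i_j/N,i_k/N)$. Summation by parts, as in (\ref{wb}), gives
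\begin{equation}\label{wd}
\sum_{\rm squares}w\bar M\le K^2n .
\end{equation}

\emph{Step 2: entropy outside the boxes.} Fix a small $\delta>0$ and a large $\ell$. Put $N'=N-\lfloor\delta N\rfloor-\ell$. Choose $t\in\{0,\dots,\lfloor\delta N\rfloor\}^K$ and a residue vector $r$ modulo $\ell$. Call a box \emph{selected} if its lowest corner lies in $t+[N']^K$ and is congruent to $r$.

Apply the chain rule for entropy to the following four groups of points, in this order:
\begin{enumerate}
\item points with some coordinate equal to $1$;
\item remaining points with $i_l\equiv r_l\pmod\ell$ for some $l$;
\item remaining points outside the interiors of the selected boxes;
\item the interiors of the selected boxes, one box at a time.
\end{enumerate}
Within groups 2 and 3 use the lexicographic order.

Group 1 has at most $Kn/N$ points. By Step 1, $E|z_i|$ is bounded by a polynomial in $N$. So each of these coordinates has entropy at most $c\log N$, and the group contributes at most $o(n)$.

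Each point $i$ of groups 2 and 3 is the top corner of a square whose other corners come earlier. In group 2, use two directions different from $l$; this is where $K\ge3$ is needed. In group 3, use directions $1$ and $2$. Given the earlier coordinates, $z_i$ differs only by a shift and a sign from the nonnegative variable $\Delta z$ on that square. Its conditional entropy is therefore at most $1+\log\bar M$.

For large $N$ these two groups have at most $\alpha n$ points, where $\alpha=c(\delta+1/\ell)<1$. Different points use different squares. We have
\[
1+\log\bar M\le\alpha w\bar M+\log(1/\alpha)+\log(1/w),
\qquad\sum_{\rm squares}\log^2(1/w)\le cn .
\]
By (\ref{wd}) and the Cauchy--Schwarz inequality, groups 2 and 3 contribute at most $c\sqrt\alpha\,n$.

\emph{Step 3: entropy inside the boxes.} Given its boundary values, the interior of a box ranges over a set of volume $\Vol_\ell(\Delta z)$. Let $\bar M^{(i)}$ be the restriction of $\bar M$ to the box with lowest corner $i$. By log-concavity, this box contributes at most $\log\Vol_\ell(\bar M^{(i)})$. Averaging over $r$ gives, uniformly in $t$,
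\begin{equation}\label{ent}
\mathcal H\le c\sqrt\alpha\,n+o(n)+\ell^{-K}\sum_{i\in[N']^K}\log\Vol_\ell\big(\bar M^{(i+t)}\big).
\end{equation}

Let $\kappa$ be a smooth probability density with compact support in $(0,\delta)^K$. Average (\ref{ent}) over $t$, with weights $\kappa_t$ proportional to $\kappa(t/N)$. By log-concavity again, (\ref{ent}) holds with $\bar M^{(i+t)}$ replaced by $(N^2\Delta\tilde\psi)^{(i)}$, where
\[
\tilde\psi(i)=\sum_t\kappa_t\bar\psi(i+t).
\]

\emph{Step 4: the limit.} Take a subsequence of $N$ that realizes the upper limit in the lemma. By Step 1, we may assume that the signed measures $n^{-1}\sum_i\bar\psi(i)\delta_{i/N}$ converge weakly to a measure $\mu$. Define the smooth function $\psi^\circ(u)=\int\kappa(u'-u)\,\mu(du')$. Uniformly in $i$,
\[
\tilde\psi(i)-\psi^\circ(i/N)\to0,\qquad
N^2\Delta\tilde\psi(i)-\nabla^2\psi^\circ(i/N)\to0 .
\]
In particular, $\nabla^2\psi^\circ\ge0$ on $\Omega=[0,1-\delta]^K$. Since $\omega$ is convex and nonnegative, $\int_\Omega\omega(\psi^\circ)\le\liminf ED$.

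Let $\psi^\varepsilon=\psi^\circ+\varepsilon q$ with $\varepsilon>0$. This adds $\varepsilon$ to each component of $\nabla^2\psi^\circ$. Use the monotonicity of $\Vol_\ell$, let $N\to\infty$, and then let $\ell\to\infty$. We get
\[
\limsup_Nn^{-1}\log Z_N\le c\sqrt\delta+\int_\Omega\big[\sigma(\nabla^2\psi^\varepsilon)-\omega(\psi^\circ)\big].
\]
The function $u\mapsto\psi^\varepsilon((1-\delta)u)$ is a test function. Therefore
\[
\int_\Omega\big[\sigma(\nabla^2\psi^\varepsilon)-\omega(\psi^\varepsilon)\big]
\le(1-\delta)^K\big[\Phi^*-2\log(1-\delta)\big].
\]
Let $\varepsilon\to0$ and then $\delta\to0$. \hfill$\square$

\subsection*{Proof of Theorem \ref{many}}

Let $\eta>0$, and let $\psi$ be a test function with $\Phi(\psi)\ge\Phi^*-\eta$. Take $\mathcal G_N$ from Lemma 6, and put $W=\int\omega(\psi)$. Then
\begin{equation}\label{low}
|\mathcal G_N|e^{-nW}\ge e^{n(\Phi^*-2\eta)},\qquad D\le W+o(1)\ \text{ on }\mathcal G_N .
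\end{equation}
Let $\mathcal E_N$ be the set of $\varphi\in\mathcal K$ with $\|\sqrt{J_\varphi}-e^{\psi/2}\|_2^2\ge5\eta$. We have the identity
\[
2\omega\Big(\frac{x+y}2\Big)=\omega(x)+\omega(y)-\big(e^{x/2}-e^{y/2}\big)^2 .
\]
Apply it to $\log J_\varphi$, for $\varphi\in\mathcal E_N$, and to the representative of $\tilde\varphi\in\mathcal G_N$ given by Lemma 6. Uniformly in both,
\[
2D\Big(\frac{\varphi+\tilde\varphi}2\Big)\le D(\varphi)+W-5\eta+o(1).
\]
The cone $\mathcal K$ is convex, so (iii) gives
\[
Z_N^2\ge|\mathcal G_N|\,e^{-d(W-5\eta+o(1))}\int_{\mathcal E_N}e^{-dD}.
\]
By Lemma 7, (\ref{low}) and $d/n\to1$, the last integral is at most $e^{n(\Phi^*-3\eta+o(1))}$. For a uniform admissible table, Lemma 1 and (\ref{low}) now give
\begin{equation}\label{conc}
P(\mathcal E_N)\le\frac{\int_{\mathcal E_N}e^{-dD}}{\int_{\mathcal G_N}e^{-nD}}\le e^{-n(\eta-o(1))}.
\end{equation}

Apply (\ref{conc}) to two test functions $\psi,\psi'$, with tolerances $\eta,\eta'$. For large $N$ some table lies outside both exceptional sets. Hence
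\[
\big\|e^{\psi/2}-e^{\psi'/2}\big\|_2\le\sqrt{5\eta}+\sqrt{5\eta'} .
\]
So along all maximizing sequences $e^{\psi/2}$ converges in $L^2$ to one function, which we call $\sqrt{J^*}$. By (\ref{conc}), $\sqrt J\to\sqrt{J^*}$ in $L^2$ in probability. It follows that $J^*$ is a copula density and that $E\|J-J^*\|_1\to0$. In particular, $J^*$ does not depend on the sequence used to define $\sigma$.

It remains to prove the covariance inequality. Take a maximizing sequence of functions $\psi$. By (\ref{wb}) and Markov's inequality, all components of $\nabla^2\psi$ are at most a fixed constant $c$ on some subset of $[1/4,3/4]^K$ of measure at least $2^{-K-1}$. On this subset,
\[
\sigma\big(\nabla^2(\psi+\varepsilon q)\big)\ge\sigma(\nabla^2\psi)+\log(1+\varepsilon/c).
\]
Elsewhere $\sigma$ does not decrease. Since $\Phi(\psi+\varepsilon q)\le\Phi^*$ and $e^\psi\to J^*$ in $L^1$,
\[
2^{-K-1}\log(1+\varepsilon/c)\le\int\big[J^*(e^{\varepsilon q}-1)-\varepsilon q\big].
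\]
Divide by $\varepsilon$ and let $\varepsilon\to0$. We obtain $\int(J^*-1)q>0$, as required. \hfill$\square$

\section{Conclusions}

Under the uniform prior on a fine quantile grid, the signs of the pairwise interactions determine the dependence of a fixed number of variables. The best way to combine the classifiers is then, asymptotically, to multiply each class likelihood of Naive Bayes by one function $J^*$ of the quantile ranks. For two classes, positive signs and strictly increasing likelihood ratios, this is a strict improvement. On the other hand, under any scale-free information a typical large table is one nat from independence, however many variables there are.

These statements concern this prior, and do not say that a particular data set has copula $J^*$. We have no closed form for the solution of (\ref{pde}), and no explicit formula for $\sigma$ when $K\ge3$.

\end{document}
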